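# Weak compactness and the speed of solving monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider variational inequalities over a bounded closed convex set $Y$, governed by Lipschitz monotone operators defined on the whole Banach space. They are to be solved by deterministic methods working in $T$ rounds, with finitely many evaluations of the operator in each round. We prove that if $Y$ is not weakly compact, then the worst-case error of every such method is at least a constant times $(\log T)^{-2}$. The exponent is exact: on every bounded closed convex subset of $c_0$, the error $O((\log\log T)^2(\log T)^{-2})$ is attainable in $T$ rounds. As an application we obtain a dichotomy for deterministic methods that evaluate the operator at $T$ points of the unit ball. Their error on the ball can decay polynomially if the space is superreflexive, and no faster than $(\log T)^{-2}$ otherwise.

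**Keywords** Variational inequality · Monotone operators · Weak compactness · Oracle complexity · Superreflexivity

## 1 Preliminaries

Let $E$ be a real Banach space, $Y\subset E$ a non-empty bounded closed convex set, and $A:E\to E^*$ a continuous monotone operator. The variational inequality $(A,Y)$ asks for $z\in Y$ with $\langle Az,z-y\rangle\le0$ for all $y\in Y$. By Minty's lemma, its solutions are the zeros of the non-negative function

$$\operatorname{gap}_A(z)=\sup_{y\in Y}\langle Ay,z-y\rangle,\qquad z\in Y. \tag{1}$$

Solutions exist when $Y$ is weakly compact (see [9, Ch. III]). For other sets one may still hope that

$$\inf_{z\in Y}\operatorname{gap}_A(z)=0. \tag{2}$$

Georgiev [3] takes (2) as the hypothesis of a variational principle for monotone operators, and asks which non-weakly compact sets satisfy it.

For gradients, compactness plays no role in this question. If $A=\nabla f$ with $f$ convex, then $\operatorname{gap}_A(z)\le f(z)-\inf_Yf$, so (2) holds. If $A$ is also Lipschitz, the conditional gradient method has error $O(1/T)$ after $T$ steps, on every $Y$ (see [6]).

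At the other extreme, let $Y$ be the set of probability vectors in $\ell_1$, and take Gossez's skew operator [4], given by $(Ay)_i=\sum_{j>i}y_j-\sum_{j<i}y_j$. Testing (1) with the unit vectors gives $\operatorname{gap}_A\ge1$ everywhere on $Y$.

Our first aim is to determine how quickly the infimum in (2) can be approached on a non-weakly compact set. Let $\mathcal M(E)$ be the class of monotone operators $A:E\to E^*$ with $\|Ax-Ay\|\le\|x-y\|$. A *$T$-round method* is a deterministic rule of the following kind. In each round it chooses a finite subset of $E$, depending on the earlier answers, and receives the values of $A$ on it. After $T$ rounds it outputs a point $z\in Y$. Put

$$r_Y(T)=\inf_{T\text{-round methods}}\ \sup_{A\in\mathcal M(E)}\operatorname{gap}_A(z).$$

We show that $r_Y(T)\ge c_Y(\log T)^{-2}$, with $c_Y>0$, for **every** non-weakly compact $Y$ in every Banach space. In $c_0$ we match this bound up to a factor $(\log\log T)^2$. Thus any rate better than $(\log T)^{-2}$ forces weak compactness, and $2$ is the critical exponent. Our second aim is to characterize superreflexivity by the speed of ordinary first-order methods (Theorem 3.1).

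The standard rates for Lipschitz monotone operators rest on a bounded uniformly convex regularizer. See [11, 15], and [19] for $\ell_p$ norms. For the maximum norm there is no such regularizer with constants independent of the dimension. This obstacle has been circumvented for bilinear box-simplex games [17, 7], whereas our upper bound concerns arbitrary operators in $\mathcal M(c_0)$ and counts rounds only.

The closest lower bounds are those of Guzmán and Nemirovski [5] for smooth convex minimization, and those of [10, 1] for methods working in rounds. They are polynomial in $T$. A link between martingale type and rates of convergence was established for online learning in [18].

Several ingredients below are borrowed. The resisting oracle built from a shifted maximum of linear forms comes from [13, 5], and entropic smoothing of a maximum from [14]. Our smoothing is monotone without being a gradient, which is what permits a logarithmic lower bound. In the upper bound we use accuracy certificates in the sense of [12], and contractions of the feasible set in the spirit of [2].

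## 2 Main result

Put

$$d(Y)=\sup\{\operatorname{dist}(x^{**},E):x^{**}\in\overline Y^{\,w^*}\subset E^{**}\}.$$

This number is positive exactly when $Y$ is not weakly compact. The letter $C$ denotes absolute constants.

**Theorem 2.1** *Let $Y$ be a non-empty bounded closed convex subset of a real Banach space $E$.*

*(i) For every $T\ge1$,*

$$r_Y(T)\ge\frac{d(Y)^2}{1280\,\log^2(T+2)}.$$

*(ii) If $E$ is a closed subspace of $c_0$, then for every $T\ge3$,*

$$r_Y(T)\le C\,(\operatorname{diam}Y)^2\Big(\frac{\log\log T}{\log T}\Big)^2 .$$

We begin with a monotone substitute for the subdifferential of $\max_t a_t$. Its Lipschitz constant is only polylogarithmic, yet it never passes a tie on to later coordinates. Let $\Delta_N$ be the set of probability vectors in $\mathbb R^N$.

**Lemma 2.2** *Let $N\ge2$ and $\ell=\log(1+N^2)$. There is a mapping $P:\mathbb R^N\to\Delta_N$ with the following properties.*

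*(a) $\|P(a)-P(a')\|_1^2\le10\ell^2\langle P(a)-P(a'),a-a'\rangle$ for all $a,a'$.*

*(b) If $P_t(a)>0$, then $a_t\ge\max_sa_s-1$.*

*(c) If $|a_t|\le1/(11N)$ for all $t\ge j$, then $P_t(a)=0$ for $t>j$, and $P(a)=P(a_1,\dots,a_j,0,\dots,0)$.*

*Proof* Let $\eta=N^{-2}$ and

$$\phi(s)=\int_0^s\log\frac{r+\eta}{1+\eta}\,dr .$$

On $[0,1]$ this function is convex, with $-\ell\le\phi'\le0$ and $-\ell s\le\phi(s)\le0$. For $p\in\Delta_N$ put

$$\tau_t=\sum_{s\ge t}(p_s+\eta),\qquad H_t(p)=\tau_t\,\phi'(p_t)-\sum_{s\le t}\phi(p_s)+\frac{2\ell t}{N}.$$

Then $-\frac32\ell\le H_t\le3\ell$. Differentiating,

$$\langle H'(p)h,h\rangle=\sum_t\frac{\tau_th_t^2}{p_t+\eta}+\sum_t\sum_{s\ge t}\phi'(p_t)h_th_s-\sum_t\sum_{s\le t}\phi'(p_s)h_sh_t ,$$

and the two double sums cancel. Since $p_t+\eta=\tau_t-\tau_{t+1}$ for $t<N$,

$$\sum_t\frac{p_t+\eta}{\tau_t}\le1+\log\frac{\tau_1}{\tau_N}\le1+\log(N^2+N)\le2\ell .$$

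The Cauchy–Schwarz inequality and integration along a segment now give

$$\langle H(p)-H(p'),p-p'\rangle\ge\frac{\|p-p'\|_1^2}{2\ell}. \tag{3}$$

Define $P(a)$ as the unique $p\in\Delta_N$ with $\langle H(p)-5\ell a,q-p\rangle\ge0$ for all $q\in\Delta_N$. Adding the inequalities for $a$ and $a'$ and using (3), we obtain (a). The definition also gives

$$5\ell(a_t-a_s)\ge H_t(p)-H_s(p)\qquad\text{for all }s,\text{ whenever }p_t>0, \tag{4}$$

which proves (b).

Let $t$ be the last index with $p_t>0$, and let $s<t$. Then $\tau_t\le p_t+1/N$, and $p_t\phi'(p_t)\ge\phi(p_t)$ by convexity. Dropping non-negative terms,

$$H_t(p)-H_s(p)\ge\tau_t\phi'(p_t)-\phi(p_t)+\frac{2\ell}N\ge\frac\ell N .$$

So $a_t\ge a_s+1/(5N)$ by (4). Under the hypothesis of (c) this forces $t\le j$. The same holds for the truncated vector $a'=(a_1,\dots,a_j,0,\dots,0)$. Hence $\langle P(a)-P(a'),a-a'\rangle=0$, and (a) yields $P(a)=P(a')$. □

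In the next lemma the output of a $T$-round method is regarded as the only point of round $T+1$.

**Lemma 2.3** *Fix a $T$-round method, $N=T+1$ and $d>0$. Suppose that, whatever answers are given, one can choose $f_t\in E^*$ with $\|f_t\|\le1$ after seeing the points of round $t$, for $t=1,\dots,N$, so that*

$$|f_t(x)|\le\frac d{88N}\quad\text{for all points }x\text{ of rounds }1,\dots,t, \tag{5}$$

*and so that in the end some $y_0\in Y$ satisfies*

$$|f_t(y_0)+d|\le\frac d{16},\qquad t=1,\dots,N. \tag{6}$$

*Then for some $A\in\mathcal M(E)$ the output $z$ has $\operatorname{gap}_A(z)\ge d^2/(1280\log^2(T+2))$.*

*Proof* Take $P$ and $\ell$ from Lemma 2.2. Put $a_t(x)=8f_t(x)/d$ and $c=d/(80\ell^2)$. To a point $x$ of round $j\le T$ we give the answer

$$c\sum_{t\le j}P_t\big(a_1(x),\dots,a_j(x),0,\dots,0\big)f_t .$$

When all the functionals have been chosen, define

$$Ax=c\sum_{t=1}^NP_t\big(a_1(x),\dots,a_N(x)\big)f_t .$$

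By (a), $A\in\mathcal M(E)$. By (5) and (c), every answer was a value of $A$. So the point $z$ produced is the output of the method on $A$.

Let $y=(z+y_0)/2$. From (5) and (6) we get $f_N(y)\ge-d/352-17d/32$. By (b) and (6),

$$\langle Ay,z-y\rangle=\langle Ay,y-y_0\rangle\ge c\Big(f_N(y)-\frac d8+\frac{15d}{16}\Big)\ge\frac{cd}4=\frac{d^2}{320\ell^2}.$$

It remains to note that $\ell\le2\log(T+2)$. □

*Proof of Theorem 2.1(i)* Let $0<d<d(Y)$, and take $x^{**}\in\overline Y^{\,w^*}$ with $\operatorname{dist}(x^{**},E)>d$. Let $F_t$ be the span of the points of rounds $1,\dots,t$. As $F_t$ is finite dimensional, the restriction of $x^{**}$ to $F_t^\perp$ has norm $\operatorname{dist}(x^{**},F_t)>d$. Choose $f_t\in F_t^\perp$ with $\|f_t\|\le1$ and $x^{**}(f_t)=-d$. Then (5) holds, and (6) follows from the choice of $x^{**}$. Apply Lemma 2.3 and let $d\uparrow d(Y)$. □

The upper bound rests on a finite dimensional inequality. Let $Q_n=[-2,2]^n$. A monotone mapping $B:Q_n\to\mathbb R^n$ is a *$\delta$-chain operator* if $\|Bw-Bw'\|_1\le\|w-w'\|_\infty$ and, for every $t$,

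$$w_t=w_{t+1}=\dots=w_n=1\quad\Longrightarrow\quad|(Bw)_s|\le\delta\ \text{ for all }s>t .$$

When $\delta=0$ we say *chain operator*. A random vector $W$ in $Q_n$ is *admissible* if its first coordinate is $0$, its last coordinate is $1$, and the coordinates of $\mathbb EW$ are non-decreasing.

**Lemma 2.4** *For every integer $J\ge2$ there are $n\le3J^{11J}$, a number $\delta>0$, and an admissible random vector $W$ in $Q_n$ with finitely many values, such that*

$$\mathbb E\langle BW,W\rangle\le\frac C{J^2}$$

*for every $\delta$-chain operator $B$ on $Q_n$.*

*Proof* We build $W$ in $J$ steps. Each step multiplies the previous bound by a factor smaller than $1$, at the price of one diagonal entry of a Jacobian of $B$. Different steps act on disjoint sets of coordinates, so a single use of the Lipschitz condition will bound the sum of all these entries.

We first describe one step. Let $V$ be admissible in $Q_m$, let $0<R\le\frac12$, and let $N\ge1$ and $M>2N$ be integers. Put $n=Mm+1$, and divide $\{2,\dots,n\}$ into consecutive blocks $I_1,\dots,I_M$ of length $m$. For $v\in Q_m$, let $[v]_t\in Q_n$ be equal to $0$ before $I_t$, to $v$ on $I_t$, and to $1$ after $I_t$.

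Take independent random vectors $V_t$ distributed as $[V]_t$, random signs $\omega_t$, and a variable $g$ uniform on $[-1,1]$, all independent. Define inductively

$$U_t=\tfrac12\,(p_t+Rg\,h_t+V_t). \tag{7}$$

For $t\le N$ we take $p_t=(0,1,\dots,1)$ and $h_t=0$. For $t>N$ we take

$$p_t=\frac1N\sum_{s=t-N}^{t-1}\mathbb EU_s,\qquad h_t=\sum_{s=t-N}^{t-1}\omega_sV_s\mathbf 1_{I_s}.$$

Here $\|h_t\|_\infty\le2$, and $h_t$ is supported on blocks preceding $I_t$. By induction, $p_t$ equals $1$ on $I_t$ and beyond, $U_t$ is admissible, and $U_t$ equals $1$ from the last coordinate of $I_t$ on.

Let $k$ be uniform on $\{1,\dots,M\}$ and independent of the rest. The result of the step is the admissible vector $W=U_k$. We identify $V$ with the restriction of $V_k$ to $I_k$. It is independent of $(k,g,h_k)$.

Given a chain operator $B$ on $Q_n$, put

$$B'v=2B\big(\tfrac12(p_k+Rg\,h_k+[v]_k)\big)\big|_{I_k},\qquad v\in Q_m .$$

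For every value of $(k,g,h_k)$ this is a chain operator on $Q_m$.

**Claim** *For every chain operator $B$ on $Q_n$,*

$$\mathbb E\langle BW,W\rangle\le\Big(1-\frac R{12}\Big)\mathbb E\langle B'V,V\rangle+2R\,\mathbb E\big[g\langle BW,h_k\rangle\big]+C\Big(\sqrt{\frac{\log n}N}+\frac NM\Big).$$

*Proof of the Claim* The vector $B(1,\dots,1)$ is supported on the first coordinate, and subtracting it from $B$ changes no term of the Claim. So we may assume $\|Bw\|_1\le3$ on $Q_n$. Put

$$G_t=\mathbb E\langle BU_t,U_t\rangle,\qquad\sigma_t=\mathbb E\langle BU_t,V_t\rangle,\qquad\nu_t=R\,\mathbb E\big[g\langle BU_t,h_t\rangle\big],$$

$$\Lambda_{ts}=\langle\mathbb EBU_t,\mathbb EU_s\rangle,\qquad d_{ts}=G_t+G_s-\Lambda_{ts}-\Lambda_{st}.$$

All these numbers are bounded by an absolute constant. Monotonicity, applied to independent copies of $U_t$ and $U_s$, shows that $d_{ts}\ge0$. By the chain property $BU_t$ vanishes after $I_t$, whence

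$$\sigma_t=\mathbb E\langle BU_t,V_t\mathbf 1_{I_t}\rangle . \tag{8}$$

Fix $t>N$. Write $\operatorname{av}$ for the average over indices in $\{t-N,\dots,t-1\}$, and put $D_t=\operatorname{av}_sd_{ts}$. From (7),

$$2G_t=\sigma_t+\nu_t+\operatorname{av}_s\Lambda_{ts}.$$

For $s<t$ the vectors $BU_s$ and $V_t$ have disjoint supports. Therefore

$$\operatorname{av}_s\Lambda_{st}=\tfrac12\operatorname{av}_{s,s'}\Lambda_{ss'}=\tfrac12\operatorname{av}_sG_s-\tfrac14\operatorname{av}_{s,s'}d_{ss'}.$$

Combining these two identities with the definition of $d_{ts}$, we get

$$G_t=\sigma_t+\nu_t+\tfrac12\operatorname{av}_sG_s-D_t+\tfrac14\operatorname{av}_{s,s'}d_{ss'}.$$

For $t>2N$, symmetry and non-negativity of $d_{ss'}$ give $\operatorname{av}_{s,s'}d_{ss'}\le2\operatorname{av}_sD_s+C/N$. Thus

$$G_t-\tfrac12\operatorname{av}_sG_s\le\sigma_t+\nu_t-D_t+\tfrac12\operatorname{av}_sD_s+\frac CN . \tag{9}$$

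Next we bound $D_t$ from below, by applying monotonicity to a different coupling. Realize $U_{t-N},\dots,U_{t-1}$ as independent vectors, each with its own ingredients in (7). Build $h_t$ from the vectors $V_s$ which occur as the last terms of these $U_s$, using fresh signs $\omega_s$. Complete $U_t$ with fresh $g$ and $V_t$. Each of these $N+1$ vectors keeps its law. As $\lambda_s=1+g\omega_s$ is non-negative,

$$0\le\operatorname{av}_s\mathbb E\big[\lambda_s\langle BU_t,U_t-U_s\rangle\big]+\operatorname{av}_s\mathbb E\big[\lambda_s\langle BU_s,U_s-U_t\rangle\big]. \tag{10}$$

Given $g$, the vectors $\lambda_sU_s$ are independent, have means $\mathbb EU_s$, and have coordinates bounded by $4$. By Hoeffding's inequality and a union bound,

$$\mathbb E\|\operatorname{av}_s\lambda_sU_s-p_t\|_\infty+\mathbb E|\operatorname{av}_s\lambda_s-1|\le C\sqrt{(\log n)/N}.$$

So the first term in (10) is at most $G_t-\operatorname{av}_s\Lambda_{ts}+C\sqrt{(\log n)/N}$.

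For the second term, note that $\mathbb E[\lambda_sg\omega_{s'}]$ equals $\frac13$ if $s'=s$ and $0$ otherwise. By (7) and (8),

$$\mathbb E\big[\lambda_s\langle BU_s,U_s-U_t\rangle\big]=G_s-\Lambda_{st}-\frac R6\sigma_s .$$

Hence (10) yields

$$D_t\ge\frac R6\operatorname{av}_s\sigma_s-C\sqrt{(\log n)/N}. \tag{11}$$

Now average (9) and (11) over $2N<t\le M$. Shifting or extending the range of an average by at most $2N$ indices changes it by at most $CN/M$. Denoting averages over $1\le t\le M$ by bars, we obtain

$$\bar G\le\Big(2-\frac R6\Big)\bar\sigma+2\bar\nu+C\Big(\sqrt{\frac{\log n}N}+\frac NM\Big).$$

Since $\bar G=\mathbb E\langle BW,W\rangle$ and $2\bar\sigma=\mathbb E\langle B'V,V\rangle$ by (8), the Claim is proved.

We now iterate, with $N=J^8$ and $M=J^{11}$. Start from the constant vector $V^{(0)}=(0,1)$. For $j=1,\dots,J$, obtain $V^{(j)}$ from $V^{(j-1)}$ by the above step with

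$$R_j=\frac{24}{j+48}.$$

The dimensions satisfy $n_j+1\le M(n_{j-1}+1)$, so $n=n_J\le3J^{11J}$. At every step the last term of the Claim is at most $CJ^{-3}$.

Let $W=V^{(J)}$. Its construction selects a block carrying a copy of $V^{(J-1)}$, then inside that block a smaller one carrying a copy of $V^{(J-2)}$, and so on. Let $g_j$ and $h^{(j)}$ be the variables $g$ and $h_k$ used at level $j$ along this sequence of blocks. We extend $h^{(j)}$ by zeros to a vector of $\mathbb R^n$. By (7),

$$W=w^0+\sum_{j=1}^J\alpha_jh^{(j)},\qquad\alpha_j=2^{j-J-1}R_jg_j ,$$

where the $g_j$ are independent of each other and of $(w^0,h^{(1)},\dots,h^{(J)})$. The vector $h^{(j)}$ is supported before the block selected at level $j$, while all lower levels lie inside that block. So the vectors $h^{(j)}$ have disjoint supports.

Let $B$ be a chain operator on $Q_n$, and fix $w^0$ and the $h^{(j)}$. The mapping

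$$\alpha\mapsto\Big(\Big\langle B\Big(w^0+\sum_i\alpha_ih^{(i)}\Big),h^{(j)}\Big\rangle\Big)_{j=1}^J$$

is Lipschitz on the box of possible values of $\alpha$, hence differentiable almost everywhere. Its Jacobian $\mathsf J$ satisfies

$$0\le\langle\mathsf J\beta,\beta\rangle\le\Big\|\sum_j\beta_jh^{(j)}\Big\|_\infty^2\le4\|\beta\|_\infty^2 .$$

Take for $\beta$ the unit vectors, and then average over all sign vectors. This shows that the diagonal entries $\mu_j$ of $\mathsf J$ satisfy, almost surely,

$$\mu_j\ge0,\qquad\sum_{j=1}^J\mu_j\le4 . \tag{12}$$

For a Lipschitz function $\psi$, integration by parts gives $\mathbb E[g\psi(g)]=\frac12\mathbb E[(1-g^2)\psi'(g)]$. Consequently

$$2^{J-j+1}R_j\,\mathbb E\big[g_j\langle BW,h^{(j)}\rangle\big]=\tfrac12R_j^2\,\mathbb E\big[(1-g_j^2)\mu_j\big]\le\tfrac12R_j^2\,\mathbb E\mu_j . \tag{13}$$

Put $B^{(J)}=B$, $B^{(j-1)}=(B^{(j)})'$ and $\Gamma_j=\mathbb E\langle B^{(j)}V^{(j)},V^{(j)}\rangle$. The random chain operator $B^{(j)}$ depends only on the levels above $j$. Moreover, $B^{(j)}V^{(j)}$ is the restriction of $2^{J-j}BW$ to the block carrying $V^{(j)}$. Applying the Claim conditionally on those levels and using (13), we get

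$$\Gamma_j\le\Big(1-\frac{R_j}{12}\Big)\Gamma_{j-1}+\tfrac12R_j^2\,\mathbb E\mu_j+\frac C{J^3}.$$

Also $\Gamma_0\le1$, because the second coordinate of $B^{(0)}(1,1)$ is zero.

The numbers $b_j=(j+47)(j+48)$ satisfy $b_j(1-R_j/12)=b_{j-1}$ and $b_jR_j^2\le576$. Multiplying the last inequality by $b_j$, summing, and using (12),

$$b_J\Gamma_J\le b_0+288\cdot4+\frac{Cb_J}{J^2}.$$

Thus $\mathbb E\langle BW,W\rangle=\Gamma_J\le C/J^2$ for all chain operators.

It remains to make $W$ finitely valued and to allow $\delta>0$. Since $W_1=0$, we may normalize the operators so that $B(1,\dots,1)$ has first coordinate $0$. For normalized chain operators the functions $w\mapsto\langle Bw,w\rangle$ are $5$-Lipschitz on $Q_n$. Replace $W$ by its conditional expectation with respect to a fine finite partition of $Q_n$. This preserves admissibility and increases the bound by at most $J^{-2}$.

Finally, by the Arzelà–Ascoli theorem, every sequence of normalized $\delta_i$-chain operators with $\delta_i\to0$ has a subsequence converging uniformly to a chain operator. So, after another increase by $J^{-2}$, the bound holds for all $\delta$-chain operators when $\delta$ is small enough. □

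*Proof of Theorem 2.1(ii)* By scaling we may assume $\operatorname{diam}Y=1$. Take $n$, $\delta$ and $W$ from Lemma 2.4, and put $\varepsilon=\min\{\delta,1/(2n)\}$. We describe an $n$-round method with error at most $C/J^2$.

The method constructs finite sets $S_1,\dots,S_n\subset Y$, starting from any singleton $S_1$. Given $S_1,\dots,S_t$, choose an integer $m_t\ge m_{t-1}$ (with $m_0=0$) such that

$$|x(i)|\le\varepsilon\qquad\text{for }x\in S_t,\ i>m_t . \tag{14}$$

If $t<n$, then in round $t$ the operator is evaluated on a finite $\varepsilon$-net of the compact set

$$Z_t=\Big\{x_t-\sum_{s<t}w_s(x_{s+1}-x_s):\ x_s\in S_s\ (s\le t),\ |w_s|\le2\Big\}.$$

Let $\mathcal F_t\subset E^*$ consist of the first $m_t$ coordinate functionals and of all values of $A$ received so far. Since $\mathcal F_t$ is finite and $Y$ is bounded, there is a finite set $S_{t+1}\subset Y$ such that every $u\in Y$ admits $x_{t+1}\in S_{t+1}$ with

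$$|f(x_{t+1}-u)|\le\varepsilon\qquad\forall f\in\mathcal F_t . \tag{15}$$

To each $\mathbf x=(x_1,\dots,x_n)\in S_1\times\dots\times S_n$ we attach the random point

$$z_{\mathbf x}=x_n-\sum_{s<n}W_s(x_{s+1}-x_s)=\sum_{s=2}^n(W_s-W_{s-1})x_s .$$

As $W$ is admissible, $\mathbb Ez_{\mathbf x}\in Y$. In round $n$ the operator is evaluated at the finitely many values of all these random points. This determines the affine functions

$$\varphi_{\mathbf x}(u)=\mathbb E\langle Az_{\mathbf x},z_{\mathbf x}-u\rangle .$$

We shall prove that

$$\min_{\mathbf x}\varphi_{\mathbf x}(u)\le C/J^2\qquad\forall u\in Y. \tag{16}$$

Fix $u\in Y$ and choose $\mathbf x$ according to (15). Put $x_{n+1}=u$ and $e_t=x_{t+1}-x_t$, so that $\|e_t\|\le1$.

Given a coordinate $i$, let $r$ be the least index with $i\le m_r$, or $r=n+1$ if there is none. By (14) and (15), $x_t(i)$ is within $\varepsilon$ of $0$ for $t<r$, and within $\varepsilon$ of $u(i)$ for $t>r$. So $|e_t(i)|\le2\varepsilon$ unless $t\in\{r-1,r\}$. It follows that

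$$\Big\|\sum_{t=1}^nw_te_t\Big\|\le3\|w\|_\infty\qquad\forall w\in\mathbb R^n. \tag{17}$$

For $w\in Q_n$ define

$$z(w)=u-\sum_{t=1}^nw_te_t,\qquad(Bw)_s=-\tfrac19\langle Az(w),e_s\rangle .$$

Then $B$ is monotone, and (17), used twice, gives $\|Bw-Bw'\|_1\le\|w-w'\|_\infty$.

Suppose that $w_t=\dots=w_n=1$ and $s>t$. Then $z(w)\in Z_t$, so $Az(w)$ is within $\varepsilon$ of an element of $\mathcal F_t$. By (15), $|\langle Az(w),e_s\rangle|\le3\varepsilon$. Thus $B$ is a $\delta$-chain operator. Since $z(W)=z_{\mathbf x}$, we have $\varphi_{\mathbf x}(u)=9\,\mathbb E\langle BW,W\rangle$, and Lemma 2.4 proves (16).

By (16), the convex set $\{(\varphi_{\mathbf x}(u))_{\mathbf x}:u\in Y\}$ misses the open orthant of vectors all of whose coordinates exceed $C/J^2$. Separating the two sets, we find a probability vector $(\pi_{\mathbf x})$ with $\sum\pi_{\mathbf x}\varphi_{\mathbf x}\le C/J^2$ on $Y$. The method outputs $z=\sum\pi_{\mathbf x}\mathbb Ez_{\mathbf x}\in Y$. By monotonicity,

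$$\langle Au,z-u\rangle\le\sum_{\mathbf x}\pi_{\mathbf x}\varphi_{\mathbf x}(u)\le C/J^2\qquad\forall u\in Y.$$

For large $T$, take the largest $J$ with $3J^{11J}\le T$. Then $J\ge C^{-1}\log T/\log\log T$, and (ii) follows. For the remaining values of $T$ it suffices to note that $r_Y(1)\le1$: evaluate $A$ at a point $y_0\in Y$ and output an approximate minimizer of $\langle Ay_0,\cdot\rangle$ over $Y$. □

*Remark 2.5* By (i), the condition $\liminf_T r_Y(T)\log^2T=0$ implies that $Y$ is weakly compact. By (ii), the exponent $2$ cannot be lowered here. Indeed, $r_Y(T)=(\log T)^{-2+o(1)}$ for every non-weakly compact bounded closed convex set $Y\subset c_0$. Equivalently, the least number of rounds that guarantees error $\varepsilon$ on such a set is $\exp(\varepsilon^{-1/2+o(1)})$.

*Remark 2.6* In particular, (2) holds for every Lipschitz monotone operator on a closed subspace of $c_0$ and every non-empty bounded closed convex subset of that subspace. The example in Section 1 shows that (ii) needs some hypothesis on the space.

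*Remark 2.7* In the proof of (i) the functional $f_t$ vanishes on all of $F_t$. So (i) also holds for adaptive Galerkin methods, which in each round receive $A$ on a whole finite dimensional subspace. Part (ii) bounds only the number of rounds. It gives no bound on the number of evaluations, and these may be made outside $Y$.

**Open question.** *Can the factor $(\log\log T)^2$ be removed from (ii)? Is the exponent $2$ still attained on some non-weakly compact set when single evaluations are counted instead of rounds?*

## 3 Application to first-order methods and superreflexivity

Let $Y$ be the closed unit ball of $E$. Define $q_E(T)$ in the same way as $r_Y(T)$, but allow only one evaluation in each round, at a point of $Y$. This is the usual deterministic first-order model. The next theorem shows that no Banach space has an optimal rate strictly between the polynomial ones and $(\log T)^{-2}$.

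**Theorem 3.1** *For a real Banach space $E$ the following are equivalent.*

*(a) $E$ is superreflexive.*

*(b) $q_E(T)=O(T^{-\alpha})$ for some $\alpha>0$.*

*(c) $\liminf_{T\to\infty}q_E(T)\log^2T=0$.*

*Proof* (a)⇒(b). This is dual extrapolation [15] with a uniformly convex regularizer, and we include the argument for completeness. By Pisier's renorming theorem [16], there are $s>2$ and an equivalent norm $|\cdot|$ such that $\Phi_0=|\cdot|^s$ satisfies

$$\Phi_0\Big(\frac{x+y}2\Big)+\frac12\|x-y\|^s\le\frac{\Phi_0(x)+\Phi_0(y)}2 .$$

Let $\Psi$ be the sum of $\Phi_0$ and a continuous linear functional. By reflexivity $\Psi$ has a minimizer $x$ over $Y$, and the last inequality gives

$$\Psi(y)\ge\Psi(x)+\|y-x\|^s\qquad\forall y\in Y. \tag{18}$$

Let $x_0=0$ and $\eta=n^{-(s-2)/s}$. For $t=1,\dots,n$, let $y_t$ minimize $\Phi_{t-1}+\eta Ax_{t-1}$ over $Y$, and let $x_t$ minimize $\Phi_t=\Phi_{t-1}+\eta Ay_t$ over $Y$. Put $a=\|y_t-x_{t-1}\|$ and $b=\|x_t-y_t\|$. Using (18) twice and the Lipschitz condition,

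$$\Phi_t(x_t)-\Phi_{t-1}(x_{t-1})-\eta\langle Ay_t,y_t\rangle\ge a^s+b^s-\eta ab\ge-\eta^{s/(s-2)} .$$

Sum over $t$ and use $\Phi_n(x_n)\le\Phi_n(u)$. For $z=\frac1n\sum_t y_t$ and every $u\in Y$ we obtain

$$\langle Au,z-u\rangle\le\frac1n\sum_{t=1}^n\langle Ay_t,y_t-u\rangle\le\big(1+\Phi_0(u)\big)n^{-2/s}.$$

The method makes $2n$ evaluations, so (b) holds.

(b)⇒(c) is clear.

(c)⇒(a). Suppose that $E$ is not superreflexive. By James's theorem [8], for every $m$ there are $x_1,\dots,x_m\in Y$ and functionals $x_1^*,\dots,x_m^*$ of norm at most $1$ such that

$$x_i^*(x_k)=\tfrac12\quad(i\le k),\qquad x_i^*(x_k)=0\quad(i>k).$$

Let $N=T+1$, $K=352N$ and $m=2K^N$. We verify the hypotheses of Lemma 2.3 with $d=\frac14$, starting from $I_0=\{1,\dots,m\}$.

Let $x\in Y$ be the point of round $t$. By the pigeonhole principle there is $I_t\subset I_{t-1}$, with $|I_t|\ge|I_{t-1}|/K$, on which the numbers $x_i^*(x)$ differ by at most $2/K$. Let $l_t<l_t'$ be the least and the greatest element of $I_t$, and put

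$$f_t=\tfrac12\big(x^*_{l_t'}-x^*_{l_t}\big).$$

The sets $I_t$ decrease and $1/K=d/(88N)$, so (5) holds. Since $l_t\le l_N<l_t'$, the point $y_0=x_{l_N}$ satisfies $f_t(y_0)=-\frac14$ for all $t$, which gives (6). Lemma 2.3 now yields

$$q_E(T)\ge\frac1{20480\,\log^2(T+2)}\qquad\forall T\ge1,$$

so (c) fails. □
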